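# Learning Populations of Parameters under Optional Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Kong and Valiant showed that $t$ flips of each of many coins determine the histogram of their biases to earth mover's distance $\Theta(1/t)$, whereas the empirical histogram has error $\Theta(1/\sqrt t)$. How much of this gain survives if each coin decides when to stop, knowing its own bias and its past outcomes? We determine the minimax error, up to constant factors, in terms of the lower tail of the number of flips. For a Poisson number of flips with mean $t$, the entire gain survives. For a geometric number with the same mean, the optimal error is
$$\Theta\Big(\frac1{\sqrt{t\log\log t}}\Big),$$
however large the population. The estimator multiplies averages over blocks of flips whose lengths shrink doubly exponentially. The lower bound constructs stopping rules under which two different populations produce identically distributed data.

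## 1 Introduction

Suppose that each of $n$ entities has a success probability drawn from an unknown distribution $P$, and that we see $t$ trials of each. Tian, Kong and Valiant [1] showed that for large $n$, the first $t$ moments of $P$ can be estimated, and that they determine $P$ to Wasserstein distance $O(1/t)$.

In two of the applications discussed in [1], the entities themselves choose the number of trials. A basketball player's attempts in a game may depend on his form that night and on whether his earlier shots went in. A family's decision to have another child may depend on the children it already has. We ask how well the population can be learned when nothing is assumed about these decisions, except that they cannot depend on future outcomes.

**Example 1.** If every coin is flipped twice and the four patterns are equally frequent, then the coins are fair [1, Example 1]. Now let half of the coins have bias $1/4$ and half have bias $3/4$. A coin whose first flip shows its likelier side stops with probability $2/3$. Every coin that has not stopped is flipped once more. The records $H$ and $T$ then have frequency $1/4$ each, and $HH,HT,TH,TT$ have frequency $1/8$ each. Fair coins that stop at random produce exactly the same data.

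Formally, an *experiment* consists of:

- a bias $p\sim P$ on $[0,1]$ and private information $\xi$, with any joint law;
- flips $Z_1,Z_2,\dots$ that are independent Bernoulli$(p)$ given $(p,\xi)$;
- a length $\tau\in\{0,1,\dots,\infty\}$ such that the event $\{\tau\ge s\}$ is determined by $(p,\xi,Z_1,\dots,Z_{s-1})$.

We observe $n$ independent copies of the *record* $(Z_1,\dots,Z_\tau)$. The stopping rule is unknown.

For a nondecreasing function $F$ with values in $[0,1]$, call an experiment *$F$-admissible* if $\Pr(\tau<s)\le F(s)$ for all $s\ge1$. Fix a constant $A\ge1$. For an integer $t\ge16$, we say that $F$ has *scale $t$* if
$$F(s)\le As/t\quad\text{for all }s,\qquad F(t+1)\ge 1/A .$$
Thus very short records are rare, but a constant fraction may end by time $t$. Define
$$L_s=\min\Big\{\log\frac1{F(s)},\ \log n\Big\},\qquad 
K=\max\Big\{\sqrt{t\log\log t},\ \ \max_{1\le s\le t}\min\big\{s,\sqrt{sL_s}\big\}\Big\}.$$
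Throughout, $\|\cdot\|_W$ is the Wasserstein distance, and $c,C$ are positive constants that depend at most on $A$.

**Theorem 1.** *Let $F$ have scale $t$ and let $n\ge t^2$. There is an algorithm whose output $Q$ satisfies, in every $F$-admissible experiment,*
$$\mathbb E\|P-Q\|_W\le C/K.$$
*The same holds when $P$ is the histogram of fixed biases $p_1,\dots,p_n$, the coins act independently with their own rules, and $\frac1n\sum_i\Pr(\tau_i<s)\le F(s)$.*

This accuracy cannot be improved.

**Theorem 2.** *For the same $F$ and $n$, every estimator has $\mathbb E\|P-Q\|_W\ge c/K$ in some $F$-admissible experiment.*

Evaluating $K$ gives the following rates.

| Law defining $F$ | Order of the minimax error |
|---|---|
| Exactly $t$, or Poisson with mean $t$ | $\frac1t+\frac1{\sqrt{t\log n}}$ |
| $F(s)=\min\{1,(s/t)^a\}$, $a\ge1$ | $\frac1t+\frac1{\sqrt{t(\min\{a,\log n\}+\log\log t)}}$ |
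| Geometric with mean $t$ | $\frac1{\sqrt{t\log\log t}}$ |

In the last row the obstruction is a failure of identifiability, and it persists when the law of $\tau$ is prescribed exactly.

**Corollary 1.** *Among experiments in which $\tau$ is geometric with mean $t$, the minimax error is $\Theta(1/\sqrt{t\log\log t})$ for every $n\ge t^2$. Two such experiments have identically distributed records and populations at distance at least $c/\sqrt{t\log\log t}$.*

The loss requires stopping to depend on both the bias and the outcomes.

**Proposition 1.** *Suppose two experiments with populations $P,P'$ have identically distributed records.*

*(a) If in both, $\tau$ is independent of the flips given $p$, then $\|P-P'\|_W\le\pi\,\mathbb E[1/\max(\tau,1)]$. For geometric $\tau$ this is $O((\log t)/t)$.*

*(b) If in both, the rule uses only past flips and randomness independent of $p$, then $\|P-P'\|_W\le\pi/s$ whenever $\Pr(\tau\ge s)>0$. For geometric $\tau$ this gives $P=P'$.*

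Our algorithm is a method of moments. Given a rough estimate $x$ of a coin's bias, we estimate $(p-x)^j$ by multiplying $j$ centered averages over consecutive blocks of flips. A coin can bias this product by stopping inside a block. We place the blocks at random, so a short block rarely contains the stopping time. Short blocks are also noisy, however, and their noise magnifies the bias from all later blocks. The block lengths, relative to $t$, must therefore shrink doubly exponentially, which leaves room for about $\log\log t$ moments.

For the lower bound, we expand the difference between two populations in the orthogonal polynomials of the current posterior. As flips arrive, the squared coefficients move toward degree zero exactly as the law of a pure death chain does. The observer sees only degree zero. We use selective stopping to remove the difference before it gets there, and about $\log\log t$ degrees of advance warning suffice to do so cheaply.

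The algorithm uses the order of the flips. If only totals are kept, as in a box score, a single optional flip already destroys the $1/t$ rate.

**Proposition 2.** *For $t\ge16$, there are two experiments with $\tau\in\{t,t+1\}$, the same law of $(\tau,Z_1+\dots+Z_\tau)$, and populations at distance at least $c/\sqrt{t\log t}$.*

### 1.1 Related work

For a fixed number of flips, the rate $1/t$ is due to [1]. Vinayak, Kong, Valiant and Kakade [2] obtained the rate $1/\sqrt{t\log n}$ for $\log n\lesssim t\le n^{2/9-\epsilon}$, and Musco, Musco, Rosenblatt and Singh [3] widened this range. These rates are the first row of the table. We follow these papers in reducing the problem to polynomial approximation, and Lemma 1 is a variant of the coefficient bound in [2].

Lee and Kennedy [4] study smooth populations with prescribed, unequal numbers of trials. Lee and Valiant [5] let the analyst choose the flips adaptively. In none of these settings can stopping depend on the hidden bias.

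Dropout that depends only on observed outcomes is ignorable in the sense of Rubin [6], and Proposition 1(b) is an instance of this. Dropout that depends on a latent individual effect is usually handled by modelling the dependence, as in Wu and Carroll [7]. We know of no earlier minimax result for the population under an unrestricted stopping rule.

Two ideas from other areas informed the proofs. The first is that a process of bounded variation cannot cancel a martingale, with a loss in the exponent each time this fact is iterated. This is the principle of Norris's lemma [8]. The second is that Jacobi polynomials diagonalize beta-binomial sampling [9]. We prove the refinement that we need.

### 1.2 Organization of paper

Section 2 describes the moment estimators and the recovery algorithm. Appendices A and B prove Theorem 1. Appendix C proves Theorem 2 and Corollary 1, and Appendix D proves the two propositions. The results are theoretical, and we have not optimized constants.

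## 2 Learning a population from stopped records

Let $\mathcal B_k$ be the set of real polynomials of degree at most $k$ that are bounded by $1$ in absolute value on $[-1,2]$. Using this larger interval avoids special treatment of biases near $0$ and $1$.

### 2.1 Estimating moments

A *$(k,\varepsilon,V)$-estimator* is a linear map from polynomials $g$ of degree at most $k$ to possibly randomized statistics $\hat g$ of one record. It must satisfy, in every $F$-admissible experiment,
$$\Big|\mathbb E\hat g-\int g\,dP\Big|\le\varepsilon,\qquad \mathbb E\hat g^2\le V^2\qquad\text{for all }g\in\mathcal B_k .$$

The first estimator applies the statistic of [1] to a prefix of the record. For $s\ge k$, write $S=Z_1+\dots+Z_s$ and $g(p)=\sum_jc_jp^j$, and set
$$\hat g=\mathbf 1\{\tau\ge s\}\sum_jc_j\binom Sj\Big/\binom sj. \tag{1}$$

**Lemma 1.** *Formula (1) defines a $(k,\ 2F(s)e^{6k^2/s},\ 2e^{6k^2/s})$-estimator.*

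The second estimator avoids this exponential amplification of $F$ as long as $k^2/s$ is at most a small multiple of $\log\log t$. Assume that $t$ is large, and let $m$ be the largest integer with $m4^m\le\frac18\log_2t$. Then $m=\Theta(\log\log t)$. Let $s\ge t^{1/8}$ be a power of two, and let $x$ be the average of the first $s$ flips.

Draw $R_0$ uniformly from $\{s,\dots,2s-1\}$, independently of the experiment. For $1\le i\le m$, put
$$\delta_i=2^{-m4^i},\qquad R_i=R_{i-1}+\delta_is,\qquad W_i=\frac1{\delta_is}\sum_{R_{i-1}<r\le R_i}(Z_r-x).$$
The block lengths $\delta_is$ are positive integers. Writing $g_j=g^{(j)}/j!$, set
$$\hat g=\sum_{j=0}^m\mathbf 1\{\tau\ge R_j\}\,g_j(x)\,W_1\cdots W_j. \tag{2}$$

**Lemma 2.** *There is an absolute constant $c_0\in(0,1]$ such that, if $k^2\le c_0ms$, formula (2) defines a $(k,\ F(2s)+4\cdot2^{-m/2},\ 2t^{1/12})$-estimator.*

### 2.2 Recovering the distribution

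> **Algorithm 1**
>
> **Input:** $n$ records, a power of two $k_*$, and a $(k,\varepsilon_k,V)$-estimator for each $k\in\{1,2,4,\dots,k_*\}$.
>
> - For each $k$, let $\hat\beta_k(g)$ be the average of the corresponding statistic $\hat g$ over the records.
> - Output a distribution $Q$ on $[0,1]$ that minimizes the convex function
> $$\Phi(Q)=\sum_k\frac1k\max_{g\in\mathcal B_k}\Big|\hat\beta_k(g)-\int g\,dQ\Big|.$$

Here and below, sums over $k$ run over these powers of two.

### 2.3 From close moments to close distributions

**Lemma 3.** *Algorithm 1 satisfies*
$$\mathbb E\|P-Q\|_W\le C\Big(\frac1{k_*}+\sum_k\frac{\varepsilon_k}k+\frac V{\sqrt n}\Big).$$

*Proof.* Let $f$ be 1-Lipschitz with $f(0)=0$, and extend it to $[-1,2]$. By Jackson's theorem, some polynomial $f_k$ of degree at most $k$ is within $C/k$ of $f$ on that interval. Hence $f_1\in C\mathcal B_1$ and $f_k-f_{k/2}\in(C/k)\mathcal B_k$. Telescoping gives
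$$\|P-Q\|_W\le C/k_*+C\big(\Phi(P)+\Phi(Q)\big)\le C/k_*+2C\Phi(P).$$

The Chebyshev polynomials of $[-1,2]$ of degree at most $k$ belong to $\mathcal B_k$. By Parseval's identity, the coefficients of any $g\in\mathcal B_k$ in this basis have sum of squares at most $2$. By Cauchy–Schwarz, the $k$th maximum in $\Phi(P)$ therefore has expectation at most $\varepsilon_k+V\sqrt{2(k+1)/n}$. Summing over $k$ proves the lemma.

For a fixed set of coins, a uniformly chosen coin is an $F$-admissible experiment, with its index included in $\xi$. The average $\hat\beta_k(g)$ has the same mean as that experiment's $\hat g$, and variance at most $\mathbb E\hat g^2/n$. The same proof applies. ∎

## A Proofs of Lemmas 1 and 2, the moment estimators

We use two elementary bounds. For $g\in\mathcal B_k$ and complex $z$, Bernstein's ellipse inequality gives $|g(z)|\le e^{kG}$, where $G\ge0$ is defined by $\cosh G=(|z+1|+|2-z|)/3$. Take $z=x+w$ with $x\in[0,1]$. The inequality $|a+w|\le a+\operatorname{Re}w+|w|^2/(2a)$, valid for $a>0$, shows that $\cosh G\le1+|w|^2/2$. Thus $G\le|w|$, and Cauchy's estimate on $|w|=j/k$ gives
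$$|g_j(x)|\le(ek/j)^j. \tag{3}$$
Terms of this form equal $1$ when $j=0$. Next, Cauchy–Schwarz gives, for $y\ge0$,
$$\sum_{j\ge0}(y/j)^{j/2}\le\Big(\sum_j2^{-j}\Big)^{1/2}\Big(\sum_j\frac{(2y)^j}{j!}\Big)^{1/2}\le2e^y. \tag{4}$$

**Proof of Lemma 1.** Let $Y$ be the sum in (1), defined whether or not the flips are observed. Then $\mathbb E[Y\mid p]=g(p)$, so it suffices to prove $|Y|\le2e^{6k^2/s}$.

Let $e_j$ denote the $j$th elementary symmetric polynomial. For every $x$,
$$Y=\sum_{j\le k}g_j(x)\,e_j(Z_1-x,\dots,Z_s-x)\Big/\binom sj ,$$
because both sides are functions of $S$ with mean $g(p)$ for every $p$. We may therefore substitute $x=S/s$. Then $\sum_r(Z_r-x)=0$ and $\sum_r(Z_r-x)^2\le s/4$, so
$$\Big|\prod_r\big(1+w(Z_r-x)\big)\Big|\le e^{s|w|^2/8}.$$
Cauchy's estimate gives $|e_j|\le(es/(4j))^{j/2}$. By (3) and $\binom sj\ge(s/j)^j$, the $j$th term of $Y$ is at most $(6k^2/(sj))^{j/2}$ in absolute value. Now apply (4). ∎

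**Proof of Lemma 2.** Put $\Delta=p-x$ and $D=1+\sqrt s\,|\Delta|$. Hoeffding's inequality gives $\|D\|_q\le C\sqrt q$ for $q\ge1$.

Given $(p,x,R_0)$, the variables $W_l$ are independent, and the conditional $L^4$ norm of $W_l$ is at most
$$|\Delta|+(\delta_ls)^{-1/2}\le D(\delta_ls)^{-1/2}.$$
With (3), this gives, for $0\le i\le\min(j,m)$,
$$\big\|g_j(x)\Delta^{j-i}W_1\cdots W_i\big\|_4\le b_j\prod_{l\le i}\delta_l^{-1/2},\qquad b_j=\Big(\frac{Ck^2}{sj}\Big)^{j/2}. \tag{5}$$
By (4), we can choose $c_0$ so that $\sum_j2^jb_j\le2\cdot2^{m/2}$. Taking $i=j$ in (5) bounds the second moment:
$$\|\hat g\|_2\le2\cdot2^{m/2}\,2^{\frac23m(4^m-1)}\le2t^{1/12}.$$

For the bias, let $H_i=\mathbf 1\{\tau\ge R_i\}W_1\cdots W_i$ and $E_i=\{R_{i-1}\le\tau<R_i\}$. Condition on $p$, $\xi$, $R_0$ and the flips up to time $R_{i-1}$. This determines $x$ and $H_{i-1}$, while $W_i$ has conditional mean $\Delta$. Hence, for $1\le i\le j\le m$,
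$$\mathbb E\big[g_j(x)\Delta^{j-i}(H_i-H_{i-1}\Delta)\big]=-\mathbb E\big[\mathbf 1_{E_i}\,g_j(x)\Delta^{j-i}W_1\cdots W_i\big].$$
Since $R_0$ is independent of $\tau$, we have $\Pr(E_i)\le\delta_i$. By Hölder's inequality and (5), the absolute value of the right side is at most
$$b_j\,\delta_i^{1/4}\prod_{l<i}\delta_l^{-1/2}=b_j\,2^{-m(4^i/12+2/3)}\le b_j2^{-m}.$$
Telescoping in $i$ and summing over $j$ gives
$$\Big|\mathbb E\hat g-\mathbb E\Big[H_0\sum_{j\le m}g_j(x)\Delta^j\Big]\Big|\le2^{-m}\sum_jjb_j\le2\cdot2^{-m/2}.$$
Completing the Taylor series to $g(p)$ costs at most $\sum_{j>m}b_j\le2\cdot2^{-m/2}$. Finally, $|\mathbb E[(1-H_0)g(p)]|\le F(2s)$ because $|g(p)|\le1$. ∎

## B Proof of Theorem 1

Since $K\le t$, we may assume that $t$ is large. Lemma 1 with $s=k^2$ gives a *basic estimator* with $\varepsilon_k\le Ck^2/t$ and $V\le C$. There are two cases, according to which term defines $K$.

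**Case 1: $K=\sqrt{t\log\log t}$.** Let $k_*$ be the largest power of two not exceeding $\sqrt{tm}$. For $k\le\sqrt t/m$, use the basic estimator. For larger $k$, use Lemma 2, with $s$ the least power of two that is at least $k^2/(c_0m)$. Then $s\ge t/m^3\ge t^{1/8}$ and
$$\varepsilon_k\le \frac{Ck^2}{tm}+4\cdot2^{-m/2}.$$
Summing the geometric series gives
$$\sum_k\frac{\varepsilon_k}k\le\frac C{m\sqrt t}+\frac C{\sqrt{tm}}+\frac{Cm2^{-m/2}}{\sqrt t}\le\frac CK.$$
Also $V/\sqrt n\le Ct^{-11/12}\le C/K$. Lemma 3 gives the result.

**Case 2: $K=\min\{s,\sqrt{sL}\}$ for some $s\le t$, where $L=L_s$.** Let $k_*$ be the largest power of two not exceeding $K/7$. For $k\le\sqrt t\,e^{-L/4}$, use the basic estimator. For larger $k$, use Lemma 1 with this $s$.

We have $6k^2/s\le L/8$, $F(s)\le e^{-L}$ and $L\le\log n$. So these larger $k$ have $\varepsilon_k\le2e^{-L/2}$ and $V\le2n^{1/8}$. Hence
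$$\sum_k\frac{\varepsilon_k}k\le\frac{Ce^{-L/4}}{\sqrt t}\le\frac C{\sqrt{tL}}\le\frac CK.$$
Finally, $K\le n^{1/4}\sqrt{\log n}$, so $V/\sqrt n\le Cn^{-3/8}\le C/K$. Lemma 3 again gives the result. ∎

## C Proof of Theorem 2, the information-theoretic lower bound

The main step is the following construction.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. For all integers $t\ge16$ and $k\ge C_0\sqrt{t\log\log t}$, there are two experiments with $1\le\tau\le t$ and identically distributed records, such that*
$$\|P^+-P^-\|_W\ge\frac1{4(k+1)},\qquad 
\Pr(\tau=s)\le\frac1t\,e^{-k^2/(40s)}\,\mathbf 1\{s\ge k/2\}\quad(1\le s<t).$$

### C.1 The death chain

We work in a reference model where $p$ is uniform on $[0,1]$ and the flips never stop. Norms and expectations in this construction refer to that model.

Let $\mathcal H_s$ be the space of square-integrable functions of $(p,Z_1,\dots,Z_s)$. Given these flips, $p$ has a Beta$(a,b)$ law with $a,b\ge1$ and $a+b=s+2$. Let $\varphi_{s,i}$ be the monic orthogonal polynomial of degree $i$ for this law.

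Every $u\in\mathcal H_s$ has an orthogonal expansion
$$u=\sum_{i\ge0}u_i,\qquad u_i=c_i(Z_1,\dots,Z_s)\,\varphi_{s,i}(p).$$
We call $(\|u_i\|^2)_{i\ge0}$ the *spectrum of $u$ at time $s$*. Since $\mathcal H_s\subset\mathcal H_{s+1}$, the same function also has a spectrum at time $s+1$.

Let $N_s$ be the Markov chain that, between times $s$ and $s+1$, moves from $i$ to $i-1$ with probability
$$d_{s,i}=\frac i{s+2i+1},$$
and otherwise stays at $i$.

**Lemma 5.** *For $u\in\mathcal H_s$, the spectrum at time $s+1$ is obtained from the spectrum at time $s$ by one step of this chain.*

*Proof.* The new posterior is the old one multiplied by a linear function of $p$. Under it, $u_i$ is therefore orthogonal to all polynomials of degree at most $i-2$. So $u_i=u_i'+u_i''$, where the two terms are its components of degrees $i$ and $i-1$ at time $s+1$. Comparing leading coefficients gives $u_i'=c_i\varphi_{s+1,i}$.

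The classical formula for the squared norm of the monic Jacobi polynomial under Beta$(a,b)$ is
$$\nu_i(a,b)=\frac{i!\,(a)_i(b)_i}{(a+b)_{2i}\,(a+b+i-1)_i},$$
where $(a)_i$ is the rising factorial. Substitution gives
$$\frac{a\,\nu_i(a+1,b)+b\,\nu_i(a,b+1)}{(a+b)\,\nu_i(a,b)}=\frac{a+b+i-1}{a+b+2i-1}=1-d_{s,i}.$$
Thus $\|u_i'\|^2=(1-d_{s,i})\|u_i\|^2$ and $\|u_i''\|^2=d_{s,i}\|u_i\|^2$.

The component of $u$ of degree $i$ at time $s+1$ is $u_i'+u_{i+1}''$. These two terms are orthogonal, because $\langle u_i',u_{i+1}''\rangle=\langle u_i,u_{i+1}\rangle=0$. ∎

**Lemma 6.** *If $N_0\ge k\ge2M\ge0$ and $s\ge1$, then*
$$\Pr(N_s\le M)\le e^{M-k^2/(5s)}\,\mathbf 1\{s\ge k/2\}.$$

*Proof.* Condition on $N_0=\kappa$. The event is impossible unless $s\ge\kappa-M\ge\kappa/2$, so assume $\kappa\le2s$.

Put $I_r=N_r(N_r+r+1)$. In one step, $I_r$ either rises by $N_r$ or falls by $N_r+r+1$. The increment has conditional mean zero and conditional variance $I_r$. For $r<s$, a fall is at most $3s$.

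Let $\theta=1/(3s)$ and $\theta_r=\theta(1-\theta)^{s-r}$. Using $e^x\le1+x+x^2$ for $x\le1$, we get
$$\mathbb E\big[e^{-\theta_{r+1}I_{r+1}}\mid N_r\big]\le e^{-(\theta_{r+1}-\theta_{r+1}^2)I_r}\le e^{-\theta_rI_r}.$$
Since $\theta_0\ge1/(5s)$, it follows that $\mathbb Ee^{-\theta I_s}\le e^{-\kappa^2/(5s)}$. On the event $N_s\le M$ we have $\theta I_s\le M$, because $M\le s$. Markov's inequality completes the proof. ∎

### C.2 When to remove each degree

Set $h=\lceil\log_2\log_2t\rceil$ and $M=7h$. Let $U$ be uniform on $\{0,\dots,2^{\lceil\log_2t\rceil}-1\}$. We hold $U$ fixed until stated otherwise.

For $1\le s<t$, write $\lambda=\lfloor\log_2s\rfloor$. Let $i(s)$ be the least $i\ge1$ such that $2^{\max(0,\lambda-2^i)}$ divides $s+U$. Then $i(s)\le h$. Define
$$j(s)=1+7\big(h-i(s)\big),\qquad \omega_s=4M^2\,2^{-2^{i(s)}}.$$
Let $\Pi_s$ be the projection of $\mathcal H_s$ onto its components of degree at most $j(s)$. Degrees $0$ and $1$ will be removed at every step, and higher degrees much less often.

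Each range $[2^\lambda,2^{\lambda+1})$ contains at most $2^{2^i}$ times with $i(s)=i$. Likewise, for fixed $s$ and random $U$, we have $\Pr(i(s)=i)\le2^{2^i-\lambda}$. Consequently
$$\sum_{s<t}\omega_s\le\Gamma:=4M^3(1+\log_2t)\le C^M,\qquad \mathbb E_U\,\omega_s\le\frac{8M^3}s. \tag{6}$$

**Lemma 7.** *Let $0\le r<s<t$. Suppose $u\in\mathcal H_r$ is nonzero and has no components of degree at most $M$ at time $r$. Start the chain at time $r$ from the normalized spectrum of $u$. Then*
$$\big\|\Pi_s(I-\Pi_{s-1})\cdots(I-\Pi_{r+1})u\big\|\le\omega_s\,\Pr(N_s\le M)^{1/4}\,\|u\|.$$

*Proof.* Say that the chain is *caught* at time $s$ if $N_s\le j(s)$. Let $\alpha$ be the probability that it is first caught at time $s$. By Lemma 5, the left side equals $\sqrt\alpha\,\|u\|$. Clearly $\alpha\le\Pr(N_s\le M)$, so it suffices to prove $\alpha\le\omega_s^4$.

This is trivial if $i(s)=1$. Suppose $i=i(s)\ge2$, and put $\ell=2^{\lambda-2^{i-1}}$. By minimality of $i$, this is an integer that does not divide $s+U$. Also $\ell\le s/4$. Choose $s'\in(s-\ell,s)$ such that $\ell$ divides $s'+U$. Then $i(s')\le i-1$, so $j(s')\ge j(s)+7$.

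A chain first caught at time $s$ is therefore at level at least $j(s)+8$ at time $\max(r,s')$. It must leave each of the eight levels $j(s)+8,\dots,j(s)+1$ at a step in $[s',s)$. These levels are at most $M$, so each specified move has conditional probability at most $2M/s$. A union bound over the eight times gives
$$\alpha\le(2M\ell/s)^8\le\omega_s^4.\qquad∎$$

### C.3 Making the corrections bounded

Stopping can remove only mass that is present, so we need bounded substitutes for polynomial corrections. We use the following case of the Carbery–Wright moment inequality [10]: under any log-concave probability measure, every polynomial $q$ of degree at most $M$ satisfies $\|q\|_4\le C^M\|q\|_2$, with $C$ absolute. All our posteriors are log-concave.

**Lemma 8.** *Fix such a measure, a polynomial $q$ of degree at most $M$, and $0<\epsilon\le1$. There is a function $\tilde q$ such that $q-\tilde q$ is orthogonal to every polynomial of degree at most $M$, and*
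$$\|q-\tilde q\|_2\le\epsilon\|q\|_2,\qquad \sup|\tilde q|\le C^M\epsilon^{-1}\|q\|_2.$$

*Proof.* Let $\Lambda=2C^{2M}/\epsilon$, with $C$ from the moment inequality. Start from $q^{(0)}=q$. Put
$$y^{(l)}=q^{(l)}\,\mathbf 1\{|q^{(l)}|>\Lambda\|q^{(l)}\|_2\},$$
and let $q^{(l+1)}$ be the projection of $y^{(l)}$ onto polynomials of degree at most $M$. The moment inequality gives $\|q^{(l+1)}\|_2\le\|y^{(l)}\|_2\le\frac\epsilon2\|q^{(l)}\|_2$.

The function $\tilde q=\sum_l(q^{(l)}-y^{(l)})$ is bounded by $2\Lambda\|q\|_2$. The difference $q-\tilde q=\sum_l(y^{(l)}-q^{(l+1)})$ has the required orthogonality and norm. ∎

### C.4 The two experiments

**Proof of Lemma 4.** Let
$$v_1(p)=\tfrac12\operatorname{sign}\sin\big((k+1)\arccos(2p-1)\big).$$
This function is orthogonal on $[0,1]$ to all polynomials of degree less than $k$. To see this, substitute $2p-1=\cos\phi$ and note that the square wave has no frequency below $k+1$.

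Let $P^\pm$ have density $1\pm v_1$. The difference of their distribution functions has constant slope $1$ or $-1$ on each of $k+1$ intervals. An interval of length $l$ contributes at least $l^2/4$ to the $L^1$ norm of this difference. Hence $\|P^+-P^-\|_W\ge1/(4(k+1))$.

*The corrections.* For $s=1,\dots,t-1$, let $q_s=\Pi_sv_s$. Apply Lemma 8 under each posterior at time $s$, with $\epsilon=1/(2\Gamma)$, to obtain $\tilde q_s$. Define
$$v_{s+1}=v_s-\tilde q_s=(I-\Pi_s)v_s+(q_s-\tilde q_s). \tag{7}$$
Then $v_{s+1}\in\mathcal H_s$ has no components of degree $0$ or $1$ at time $s$. The same is true of $v_1$ at time $0$. By Lemma 5,
$$\mathbb E[v_s\mid Z_1,\dots,Z_s]=0\qquad(1\le s\le t). \tag{8}$$

For $C_0$ large we have $k\ge2M$. Unroll (7), and apply Lemma 7 to $v_1$ and to each $q_r-\tilde q_r$. With Lemma 6, this gives
$$\|q_s\|\le\omega_s\Big(\eta_s+\epsilon\sum_{r<s}\|q_r\|\Big),\qquad \eta_s=e^{M/4-k^2/(20s)}\,\mathbf 1\{s\ge k/2\}.$$
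Since $\eta_s$ is nondecreasing, (6) and induction give $\|q_s\|\le2\omega_s\eta_s$.

Let $\gamma_s=\sup_p|\tilde q_s|$, which is a function of $U$ and the first $s$ flips. Now average over $U$ as well. Lemma 8 and (6) give, for an absolute constant $C_1\ge1$,
$$5\,\mathbb E\gamma_s\le\frac{C_1^M}s\,e^{-k^2/(20s)}\,\mathbf 1\{s\ge k/2\}. \tag{9}$$

*The stopping rules.* Draw $B$ uniformly from $[0,1/4]$ and $T$ uniformly from $[0,1)$. The private information is $\xi=(U,B,T)$, with its three entries independent of each other and of $p$. Let $\rho$ be the first $s<t$ with $\gamma_1+\dots+\gamma_s>B$, or $t$ if there is none. Define
$$w_s^\pm=\Big(1-\sum_{r<s}\gamma_r\pm v_s\Big)\mathbf 1\{\rho\ge s\}\quad(1\le s\le t),\qquad w_s^\pm=0\quad(s>t).$$
On $\{\rho\ge s\}$ we have $\sum_{r<s}\gamma_r\le1/4$ and $|v_s|\le3/4$, so $w_s^\pm\ge0$. The sequence is nonincreasing because $|\tilde q_s|\le\gamma_s$. Moreover, $w_s^\pm$ depends only on $(p,U,B,Z_1,\dots,Z_{s-1})$. So in the experiment with population $P^\pm$, we obtain a valid rule by declaring
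$$\tau\ge s\quad\Longleftrightarrow\quad T\,w_1^\pm<w_s^\pm .$$

*The records agree.* Since $w_1^\pm$ is the density of $P^\pm$, every string $z$ of length $s$ satisfies
$$\Pr{}^{\!\pm}\big(\tau\ge s,\ (Z_1,\dots,Z_s)=z\big)=\mathbb E\big[w_s^\pm\,\mathbf 1\{(Z_1,\dots,Z_s)=z\}\big].$$
The event $\{\rho\ge s\}$ does not involve $p$, so by (8) the term containing $\pm v_s$ vanishes. These probabilities determine the law of the record, which is therefore the same in both experiments.

*Few coins stop early.* For $s<t$,
$$\Pr(\tau=s)=\mathbb E[w_s^\pm-w_{s+1}^\pm]\le\mathbb E\gamma_s+\Pr(\rho=s)\le5\,\mathbb E\gamma_s ,$$
where the last step uses the uniformity of $B$. Choose $C_0$ so that $k^2\ge40t(M\log C_1+1)$. Then
$$e^{-k^2/(40s)}\le C_1^{-M}e^{-t/s}\le C_1^{-M}s/t,$$
and (9) gives the stated bound. ∎

### C.5 Completing the proofs

**Proof of Theorem 2.** Apply Lemma 4 with $k=\lceil\max(C_0,9)K\rceil$, and let $s\le t$. If $s\le K$, then $\Pr(\tau<s)=0$. Otherwise $sL_s\le K^2$ by the definition of $K$, so $\Pr(\tau<s)\le e^{-k^2/(40s)}\le e^{-2L_s}$. In both cases,
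$$\Pr(\tau<s)\le\max\{F(s),1/n\}^2 .$$

Let $s_*$ be the largest $s\le t$ with $F(s)<1/n$, or $0$ if there is none. Replace $\tau$ by $\max(\tau,s_*)$. Now $\Pr(\tau<s)\le F(s)$ for all $s\le t$, and each record has changed with probability at most $n^{-2}$.

Give each modified experiment weight $1/A$, and give the remaining weight to fair coins that never stop. Since $F(t+1)\ge1/A$, both mixtures are $F$-admissible. Their populations are at distance $d\ge1/(4A(k+1))$. Their samples of size $n$ are within total variation distance $2/n\le1/2$. By the triangle inequality, any estimator has expected error at least $d/4\ge c/K$ in one of them. ∎

**Proof of Corollary 1.** The geometric law gives mass $\frac1{t+1}(\frac t{t+1})^s$ to each $s\ge0$. This mass is at most $1/t$, and it is at least $1/(4t)$ for $s<t$. The corresponding $F$ has scale $t$ with $A=2$, so Theorem 1 gives the upper bound.

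For the lower bound, apply Lemma 4 with $k=\lceil C_0\sqrt{t\log\log t}\rceil$. Truncate each record at an independent time, uniform on $\{0,\dots,t-1\}$. The records still agree in law, and each length now has probability at most $2/t$. Give these experiments weight $1/8$. Fill the remaining weight with fair coins whose lengths, independent of their flips, make the overall law of $\tau$ exactly geometric. ∎

## D Proofs of Propositions 1 and 2

**Proof of Proposition 1.** By [1, Theorem 3], two distributions on $[0,1]$ with the same first $s$ moments are within distance $\pi/s$.

(a) Given $p$ and $\tau=s$, the flips are still independent Bernoulli$(p)$. The records of length $s$ therefore determine the first $s$ moments of the law of $p$ given $\tau=s$. Apply the bound to each length and average.

(b) Choose a string of length $s$ that begins a record with positive probability. Given any prefix of this string, the event that the coin has continued is independent of $p$. So the observed conditional probability of each next flip equals its value without stopping.

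Multiplying these probabilities determines $\int p^a(1-p)^b\,dP$ for every prefix, where $a$ and $b$ count its heads and tails. These polynomials have degrees $0,1,\dots,s$, so they determine the first $s$ moments. ∎

**Proof of Proposition 2.** Take $v_1$ and $P^\pm$ from Section C.4, with $k=\lceil C\sqrt{t\log t}\rceil$. In the reference model, $S=Z_1+\dots+Z_t$ is uniform on $\{0,\dots,t\}$.

Let $g(x)=\mathbb E[v_1\mid S=x]$. Then $g(S)$ is the component of $v_1$ of degree zero at time $t$. Lemmas 5 and 6, with $M=0$, give $\mathbb Eg(S)^2\le e^{-k^2/(5t)}$. For $C$ large, it follows that $\max|g|\le t^{-10}$.

Put $G(x)=\sum_{x'\le x}g(x')$, so that $G(-1)=G(t)=0$. For each $x$, let $y(p,x)$ be the affine function of $p$ with
$$\mathbb E[y\mid S=x]=g(x),\qquad \mathbb E[py\mid S=x]=G(x).$$
Every posterior variance is at least $1/(2t^2)$, so $|y|\le1/4$.

In the experiment with population $P^\pm$, a coin makes $t$ flips and then makes one more with probability
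$$\frac{1/4\pm y(p,S)}{1\pm v_1(p)}\in[0,1].$$
The probability of stopping at time $t$ with $x$ heads is $3/(4(t+1))$ in both experiments. In the probability of stopping at time $t+1$ with $x\le t$ heads, the term that depends on the sign is
$$\pm\frac{G(x-1)+g(x)-G(x)}{t+1}=0.$$
For $x=t+1$, that term is $\pm G(t)/(t+1)=0$. The totals therefore have the same law, while $\|P^+-P^-\|_W\ge1/(4(k+1))$. ∎
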